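\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[margin=2.3cm,nohead]{geometry}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*), align=left}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capp}{cap}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\begin{document}
\title{On the Worst-Case Speedup of Batch Cutting for Norm-Minimization-Based Convex Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The batch-cutting algorithm for convex vector optimization refines an outer approximation by cutting off its $K$ farthest vertices at once. For $q$ objectives, Alshahrani bounded its error after $k$ iterations by $O(k^{2/(1-q)})$ and asked whether $k$ can be replaced by $Kk$. We show that, for $q\ge3$, batching gains at most a constant factor in the worst case at small tolerances. Fix an $\ell_p$ norm with $1<p<\infty$ and a deterministic tie-breaking rule. For every $K$ and every tolerance $0<\varepsilon\le cK^{-4q-8}$, we construct a multiobjective linear program on which the algorithm, in exact arithmetic, takes at least $c\,\varepsilon^{(1-q)/2}$ iterations. Here $c>0$ depends only on $q$ and $p$, and all instances have the same initial simplex and contain a common ball. This matches the upper bound for single cuts. We also rule out error bounds that improve by an unbounded function of $K$, even with a problem-dependent constant, provided that the iteration from which they hold depends only on $K$. In contrast, for two objectives and the Euclidean norm, batching divides the iteration count by $K$ on every problem, up to an additive $O(\log(1/\varepsilon))$.
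\end{abstract}

\section{Introduction}\label{sec:intro}

The algorithm of Ararat, Ulus and Umer~\cite{Ararat2022,Ararat2024} approximates the upper image of a convex vector optimization problem (CVOP) with $q$ objectives from outside. It keeps a polytope $P_k$ around a compact slice $A$ of the upper image and computes
\begin{equation}\label{eq:sub}
y^v:=\arg\min_{y\in A}\|y-v\|
\end{equation}
for each vertex $v$ of $P_k$. Every vertex outside $A$ thus supplies a supporting halfspace of $A$, but only the halfspace of the farthest vertex is used. The batch-cutting algorithm of Alshahrani~\cite[Algorithm~2]{Batch} uses those of the $K$ farthest vertices.

With single cuts, the Hausdorff error is $O(k^{2/(1-q)})$ in the Euclidean norm~\cite{Ararat2024} and in every $\ell_p$ norm with $1<p<\infty$~\cite{Lp}. The same bound holds for batches~\cite{Batch}, by an argument that uses one cut from each batch. In the experiments of~\cite{Batch}, however, batches of five save 62--80\% of the iterations. The third open problem of that paper asks whether counting all the cuts gives
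\begin{equation}\label{eq:conj}
\delta_H(P_k,A)\in O\bigl((Kk)^{2/(1-q)}\bigr).
\end{equation}
This says more than the known bound only if the constant is independent of $K$. Lower bounds for best approximation of smooth bodies~\cite{Gruber1993} do not contradict it: they depend on the number of facets, and so give exactly the order in~\eqref{eq:conj}.

In this paper we close the resulting gap of a factor $K$ in the worst-case iteration count. For $q\ge3$ and $0<\varepsilon\le cK^{-4q-8}$, this count has order $\varepsilon^{(1-q)/2}$ on a class of multiobjective linear programs with uniformly bounded geometry, with constants independent of $K$ (Theorem~\ref{thm:main}). The instances depend on $K$, $\varepsilon$, the norm and the tie-breaking rule. By nesting them we obtain one problem on which~\eqref{eq:conj} fails for every constant, even after a warm-up whose length is any prescribed function of $K$ (Theorem~\ref{thm:single}). We do not decide the weaker form of~\eqref{eq:conj} in which the warm-up may depend on both $K$ and the problem. The restriction $q\ge3$ is necessary, since for $q=2$ and the Euclidean norm the speedup is linear up to an additive logarithm (Proposition~\ref{prop:plane}).

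It is plain that $K$ nearly coincident vertices waste one batch. The difficulty is to make the algorithm, started from a simplex, produce such a cluster for a constant fraction of its iterations. We construct clusters that reproduce. The cuts at a cluster are tangent to a very flat parabolic cylinder whose rulings point at another vertex. The ridges between consecutive cuts end near that vertex and form a new, larger cluster there. Most of the proof steers the algorithm to a polyhedron on which clusters can travel along chains of total length of order $\varepsilon^{(1-q)/2}$.

Outer approximation in objective space goes back to Benson~\cite{Benson1998}; see~\cite{Lohne2014} for convex problems and~\cite{Dorfler,Keskin2023} for rules that select one vertex. The upper bounds above rest on a packing argument in the tradition of Dudley~\cite{Dudley1974} and of Lotov, Bushenkov and Kamenev~\cite{Lotov2004}. Our Lemma~\ref{lem:sep} is a version of that argument, close to~\cite[Lemma~7]{Lp}. We also use two classical devices: tangent planes of a paraboloid as coordinates~\cite{ES1986}, and the resisting oracle, which changes an instance without changing past answers~\cite{NY1983}.

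A related difficulty is known in model reduction. Reich, Urban and Vorloeper~\cite{RUV} observe that the elements of a greedy batch can be almost linearly dependent, and they filter or compress the batch for that reason. There the candidates are part of the input, whereas here they are created by the algorithm's own cuts. We know of no published lower bound for the algorithm of~\cite{Batch} beyond facet counting. Our planar result combines the subdivision view of Rote~\cite{Rote1992} with the scheduling argument of Brent~\cite{Brent1974}.

Section~\ref{sec:prelim} describes the algorithm and the instances. Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:single} treats problem-dependent constants, and Section~\ref{sec:plane} treats two objectives. Section~\ref{sec:conclusion} lists the remaining questions.

\section{Preliminaries}\label{sec:prelim}

A CVOP has the form
\begin{equation}\label{P}\tag{P}
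\min\Gamma(x)\quad\text{w.r.t. }\le_C\quad\text{s.t. }x\in X,
\end{equation}
with $X$ compact, convex and of nonempty interior, $C\subset\R^q$ a solid pointed polyhedral cone, and $\Gamma$ continuous and $C$-convex. Its upper image is $\Gamma(X)+C$. All our examples have $C=\R^q_+$ and $\Gamma(x)=x$.

Distances $\dist$ and $\delta_H$ refer to the norm $\|\cdot\|$ in~\eqref{eq:sub}. Its dual is $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm. For a closed convex set $A$ and $v\notin A$, the \emph{cut at $v$} is $\{y:\langle w,y-y^v\rangle\le0\}\supseteq A$, where $w$ is the gradient of the norm at $v-y^v$. We call $y^v$ its \emph{support point}.

Given $P_0\supseteq A$, a batch size $K\ge1$ and a tolerance $\varepsilon\ge0$, iteration $k$ of the algorithm is as follows.
\begin{enumerate}[label=\arabic*.]
\item Call a vertex $v$ of $P_k$ \emph{eligible} if $\dist(v,A)>\varepsilon$. If none is eligible, stop.
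\item Select the $K$ eligible vertices farthest from $A$, or all of them if there are fewer.
\item Intersect $P_k$ with the cuts at the selected vertices to obtain $P_{k+1}$.
\end{enumerate}
We call $(P_k)$ the \emph{run on $A$} and write $k_K(A,\varepsilon)$ for the index at which it stops. After that index the sequence is taken to be constant. The case $K=1$ is the algorithm of~\cite{Ararat2024}.

\begin{assumption}[Standing conventions]\label{ass}
The norm is $\|\cdot\|_p$ for a fixed $p\in(1,\infty)$, and all computations are exact. Ties are broken by a fixed rule that orders the vertices using only $P_0,\dots,P_k$, for example lexicographically.
\end{assumption}

Since the norm is smooth and strictly convex, cuts can be recognized as follows.
\begin{itemize}
\item[(R)] A halfspace $H\supseteq A$ with $v\notin H$ is the cut at $v$ if and only if the point of $H$ nearest to $v$ lies in $A$. That point is then $y^v$.
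\end{itemize}

We now define the instances. Put $d:=q-1$ and $e:=(1,\dots,1)$. Use orthonormal coordinates $y=(\xi,\zeta)\in\R^d\times\R$ with the $\zeta$-axis along $e$, and write $\xi(y)$ for the first component. Fix a closed cube $S\subset\R^d$ centered at $0$, so small that $(2s,-1)\in-\inte\R^q_+$ for all $s\in S$. For $s\in S$ let $n(s):=\|(2s,-1)\|_*$ and
\begin{equation}\label{eq:ell}
\ell_s(y):=\frac{2\langle s,\xi\rangle-|s|^2-\zeta}{n(s)}=\frac{|\xi|^2-\zeta-|\xi-s|^2}{n(s)}.
\end{equation}
The gradient $w(s)$ of $\ell_s$ has dual norm $1$. Let $u(s)$ be the vector with $\|u(s)\|=\langle w(s),u(s)\rangle=1$. For an $\ell_p$ norm it has the same signs as $w(s)$, so $-u(s)\in\inte\R^q_+$. Each $\ell_s$ has maximum $0$ on $\Pi:=\{(s,|s|^2):s\in S\}$. Fix a translate $P_0=o+\R^q_+$ with $\Pi\subset\inte P_0$.

\begin{definition}[Admissible sets]
An \emph{admissible halfspace} of \emph{slope} $s\in S$ is a set $\{\ell_s\le\beta\}$ with $\beta\ge0$. An \emph{admissible set} is the intersection of $P_0$ with any family of admissible halfspaces.
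\end{definition}

Every admissible set contains $\Pi$ and agrees with $P_0$ outside the compact set
\[
Y:=\{y\in P_0:\ell_s(y)\ge0\text{ for some }s\in S\}.
\]
We shall often use the following monotonicity.
\begin{itemize}
\item[(M)] For $t>0$, the map $y\mapsto y-tu(s)$ strictly decreases every $\ell_{s'}$, and it sends every admissible set into its interior.
\end{itemize}
The function $n$ is smooth on $S$. By compactness there is $\Lambda\ge2$ such that, for all $s,s'\in S$ and $y\in Y$,
\begin{equation}\label{eq:Lambda}
\Lambda^{-1}\le n(s)\le\Lambda,\qquad
\langle w(s'),u(s)\rangle\ge\max\{\Lambda^{-1},\,1-\Lambda|s-s'|\},\qquad
|\nabla_s^2\ell_s(y)|\le\Lambda^2 .
\end{equation}

\begin{lemma}[Admissible sets are upper images]\label{lem:cvop}
Let $A$ be admissible, and fix $\gamma\ge\gamma_0>\max_{y\in Y}\langle e,y\rangle$.
\begin{enumerate}
\item The cut at any $v\in P_0\setminus A$ is admissible. If its slope is $s$, then $y^v=v-\dist(v,A)\,u(s)\in Y$.
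\item The set $A$ is the upper image of~\eqref{P} with $C=\R^q_+$, $\Gamma(x)=x$ and $X=A\cap\{\langle e,\cdot\rangle\le\gamma_0\}$. The run on the slice $A\cap\{\langle e,\cdot\rangle\le\gamma\}$, initialized as in~\cite{Ararat2024}, has the same cuts and errors as the run on $A$ started from $P_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $A=P_0\cap D$, where $D$ is an intersection of admissible halfspaces. The cone $\R_+w(S)$ is closed and convex, and its polar consists of recession directions of $D$. Hence it contains every outer normal of $D$. The point of $D$ nearest to $v$ therefore has the form $v-tu(s)$. By (M) it lies in $P_0$, so it equals $y^v$. The cut contains $\Pi$, so it is admissible and $y^v\in Y$.

(ii) If $y\in A\setminus X$, the segment $[o,y]$ meets $\{\langle e,\cdot\rangle=\gamma_0\}$ in a point of $X$. Thus $A=X+\R^q_+$. The initialization minimizes each objective separately. Since $A$ meets every facet of $P_0$, it returns the simplex $P_0\cap\{\langle e,\cdot\rangle\le\gamma\}$. Points of $P_0\setminus A$ and their support points lie in $Y$. Slicing therefore changes no distance or cut, and the vertices it adds lie in $A$.
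\end{proof}

Until Section~\ref{sec:plane} we accordingly omit the slice and start every run from $P_0$. Admissible polyhedra correspond to multiobjective linear programs. One sufficiently large $\gamma$ serves for all admissible sets, and all the slices then lie in one simplex and contain one ball.

\begin{lemma}[Enlargement]\label{lem:enlarge}
Suppose that the run on $A$ performs $k$ iterations, and let $A'$ be admissible with $A\subseteq A'\subseteq P_k$. Then the first $k$ iterations of the run on $A'$ have the same selected vertices, support points and cuts. In particular, $\delta_H(P_j,A')=\delta_H(P_j,A)$ for $j<k$.
\end{lemma}

\begin{proof}
Each of these cuts contains $A'$, and its support point lies in $A'$. By (R), a selected vertex keeps its distance, support point and cut. The distance of any other vertex does not increase. By induction the selections are unchanged.
\end{proof}

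\begin{lemma}[Separation]\label{lem:sep}
\leavevmode
\begin{enumerate}
\item If $\ell_s(y)-\ell_s(y')\ge a>0$ and $\ell_{s'}(y')\ge\ell_{s'}(y)$, then $|(s+\xi(y))-(s'+\xi(y'))|^2\ge2a/\Lambda$.
\item In a run on an admissible set $A$, let one cut have slope $s$ and support point $y$. Let a cut of a later iteration have slope $s'$ and support point $y'$, and let its vertex be at distance $\lambda$ from $A$. Then the hypotheses of (i) hold with $a=\lambda/\Lambda$.
\item If $0<h\le1$ and $\varepsilon\le h$, then $\delta_H(P_k,A)>h$ for only $O(h^{-d/2})$ indices $k$, uniformly in $K$ and in admissible $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiply the inequalities in (i) by $n(s)$ and $n(s')$ and add them. This gives $2\langle s-s',\xi(y)-\xi(y')\rangle\ge a/\Lambda$. The squared length of a sum of two vectors is at least four times their inner product, which proves (i). In (ii), the vertex $y'+\lambda u(s')$ satisfies the earlier cut, so $\ell_s(y)-\ell_s(y')\ge\lambda/\Lambda$ by~\eqref{eq:Lambda}. Also $y\in A$ satisfies the later cut. For (iii), take the cut at the farthest vertex in each of the iterations concerned. The points $s+\xi(y)$ lie in the bounded set $S+\xi(Y)\subset\R^d$ and are at least $\sqrt h/\Lambda$ apart.
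\end{proof}

\begin{lemma}[Localization]\label{lem:local}
Let $a>0$, and let the closed ball of radius $\Lambda a$ about $s$ lie in $S$. If $\ell_s(y)\ge0$, and $\ell_{s'}(y)\le a^2$ for all $s'$ in this ball, then $|\xi(y)-s|<\Lambda a$.
\end{lemma}

\begin{proof}
Otherwise take $s'\in[s,\xi(y)]$ with $|s'-s|=\Lambda a$. Then~\eqref{eq:ell} gives $n(s')\ell_{s'}(y)\ge|\xi(y)-s|^2-|\xi(y)-s'|^2\ge\Lambda^2a^2$. Hence $\ell_{s'}(y)\ge\Lambda a^2$, a contradiction.
\end{proof}

\section{Lower bound for batch cutting}\label{sec:lower}

We can now state the main result. Here $S$ and $P_0$ are regarded as fixed once $q$ is given.

\begin{theorem}[Worst case of batch cutting]\label{thm:main}
Let $q\ge3$. Under Assumption~\ref{ass}, there are $c_1,c_2>0$, depending only on $q$ and $p$, such that the following hold for every $K\ge1$.
\begin{enumerate}
\item If $0<\varepsilon\le c_1K^{-4q-8}$, then
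\[
c_1\,\varepsilon^{(1-q)/2}\le\max_A k_K(A,\varepsilon)\le c_2\,\varepsilon^{(1-q)/2},
\]
where $A$ ranges over the admissible polyhedra. For a maximizing $A$, the iteration reduction factor $k_1(A,\varepsilon)/k_K(A,\varepsilon)$ is at most $c_2/c_1$.
\item If $\varepsilon=0$ and $k\ge c_2K^{2(q+2)(q-1)}$, then some admissible polyhedron $A$ has $\delta_H(P_k,A)\ge c_1k^{2/(1-q)}$.
\end{enumerate}
\end{theorem}

We derive the theorem from a local statement, which is needed again in Section~\ref{sec:single}.

\begin{proposition}[Hard instances near a curved patch]\label{prop:main}
Let $q\ge3$, let $S_0\subseteq S$ be a cube, and let $A_0$ be admissible with $A_0\subseteq\{\ell_s\le0\}$ for all $s\in S_0$. There is $c>0$, depending only on $q$, $p$, $P_0$ and $S_0$, with the following property. Whenever $K\ge1$, $0<h\le cK^{-4q-8}$ and $0\le\varepsilon\le h$, there is an admissible polyhedron $A\supseteq A_0$ whose run satisfies
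\[
\delta_H(P_k,A)>h\quad\text{for some }k\ge ch^{-d/2}.
\]
Moreover, the runs on $A$ and $A_0$ agree up to an index $k_0\le k$ with $\delta_H(P_{k_0},A_0)\le K^4h/c$.
\end{proposition}

\begin{proof}
Steps~1 and~2 lead the algorithm to a polyhedron $Q$ whose slopes leave room for long paths, and Step~3 finds these paths. Step~4 lays chains of cuts along them, each cut passing through the vertex that the next one removes. Step~5 splits these cuts so that they create clusters, and Step~6 checks that the algorithm follows the plan.

We use a fine scale $\sigma$ and a coarse scale $r$:
\[
\sigma^2:=64\Lambda^3h,\qquad L:=L_0K^2,\qquad r:=L\sigma,\qquad \kappa:=\Lambda\sqrt d\,r .
\]
Constants implied by $\lesssim$ and $\gtrsim$ do not depend on $K$, $h$ or $L_0$. We first choose the constant $L_0$ large and then $c$ small. Since $rL^{d+2}=8\Lambda^{3/2}L_0^{d+3}K^{2q+4}h^{1/2}$, the choice of $c$ makes $rL^{d+2}$ as small as we wish.

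\step{Step 1: Independent regions.}
Follow the run on $A_0$ to the first index $k_0$ with $\delta_H(P_{k_0},A_0)\le r^2$. Note that $r^2\le K^4h/c$ for small $c$. Call the slopes of the cuts made so far \emph{coarse}. By Lemma~\ref{lem:sep}(iii), their number is $\lesssim Kr^{-d}$. For $s\in S_0$ we have $\ell_s\le r^2$ on $P_{k_0}$.

Choose closed cubes $U_1,\dots,U_M\subset S_0$ of side $r$, with $M\gtrsim r^{-d}$, at distance at least $2\Lambda r$ from each other and from $\partial S_0$. Put
\[
Z_j:=\{y\in P_{k_0}:\ell_s(y)\ge0\text{ for some }s\in U_j\}.
\]
By Lemma~\ref{lem:local}, each point of $\xi(Z_j)$ is at distance less than $\Lambda r$ from $U_j$. The sets $Z_j$ are therefore pairwise disjoint. By comparing volumes, we find an integer $N\lesssim L^d$ such that
\begin{equation}\label{eq:N}
\text{every $(\sqrt h/\Lambda)$-separated subset of any $U_j+\xi(Z_j)$ has fewer than $N$ points.}
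\end{equation}
Set $g:=h/(2N)$, so that $r^2/g\lesssim L^{d+2}$. As $d\ge2$, we have $KL^{d+2}r^d\le(rL^{d+2})^2$. We may thus assume
\begin{equation}\label{eq:small}
\kappa<1,\qquad \kappa r^2\le g/2,\qquad K(2r^2/g+1)\le M/2 .
\end{equation}

\step{Step 2: At most one cut per region in each iteration.}
We continue the run while enlarging the target set. Let $P$ be the current polyhedron, initially $P_{k_0}$, and let $\mu(s):=\max_P\ell_s\ge0$. Initially all cubes are \emph{live}. A live cube $U_j$ carries a counter $i_j$, initially $0$, and a marked maximizer $s_j$ of $\mu$ on $U_j$. Put
\[
\lambda_j:=\mu(s_j)-i_jg,\qquad \lambda^*:=\max_{j\text{ live}}\lambda_j\le r^2 .
\]
The current target is the admissible set
\begin{equation}\label{eq:B}
B:=P\cap\bigcap_{j\text{ live}}\Bigl(\{\ell_{s_j}\le i_jg\}\cap\bigcap_{s\in U_j}\{\ell_s\le(i_j+1)g\}\Bigr).
\end{equation}
At the start, $A_0\subseteq B\subseteq P$. While $\lambda^*>2\sigma^2$, call a live cube \emph{high} if $\lambda_j>\lambda^*-g/2$, and do one of the following.
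\begin{itemize}
\item If fewer than $K$ cubes are high, discard them, so that they are no longer live.
\item Otherwise perform one iteration with target $B$. We show next that each of its cuts is $\{\ell_{s_j}\le i_jg\}$ for a high cube $U_j$. For each cube whose cut was made, increase $i_j$ by one and mark a new maximizer.
\end{itemize}

A point $y\in P\setminus B$ lies in $Z_j$ for exactly one live $j$. Let $t:=\max\{\ell_{s_j}(y)-i_jg,\ \lambda^*-g/2\}$. For $s\in U_j$, \eqref{eq:Lambda} and~\eqref{eq:small} give
\[
\ell_s(y-tu(s_j))\le\lambda^*+i_jg-(\lambda^*-g/2)(1-\kappa)\le(i_j+1)g .
\]
Also $\ell_{s_j}(y-tu(s_j))\le i_jg$. The remaining inequalities of $B$ hold at $y$ and are preserved by (M). So $y-tu(s_j)\in B$. If $\dist(y,B)>\lambda^*-g/2$, it follows that $t=\ell_{s_j}(y)-i_jg$ and that $U_j$ is high. By (R), the cut at $y$ is then $\{\ell_{s_j}\le i_jg\}$. Every high cube supplies a vertex at such a distance, namely a vertex maximizing $\ell_{s_j}$. These vertices are distinct, and they are eligible since $\lambda^*-g/2>\sigma^2>\varepsilon$. Thus all $K$ selected vertices are at such a distance, as claimed.

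A cut from $U_j$ removes only points of $Z_j$. It does not change $\mu$ on the other cubes, whose marks remain valid. Both operations replace $B$ by a superset contained in the current $P$. By Lemma~\ref{lem:enlarge}, the iterations performed so far are always those of the run on the current $B$. Lemma~\ref{lem:sep}(i)--(ii) and~\eqref{eq:N} now give $i_j<N$, so the process ends. The value $\lambda^*$ never increases, and it drops by at least $g/2$ between discards. By~\eqref{eq:small}, at least $M/2$ cubes stay live.

Let $Q$ be the final polyhedron. From now on $B$ and $\mu$ have their final values. For $s$ in a live cube,
\begin{equation}\label{eq:end}
B\subseteq\{\ell_s\le h\},\qquad \mu(s)\le2\sigma^2+h\le4\sigma^2 .
\end{equation}
Call the slopes of the cuts of this step \emph{fine}. Suppose that $s$ was used before $s'$ in the same cube $U_j$, and that $s'\in\inte U_j$. Let $y$ maximize $\ell_{s'}$ over the polyhedron just before the cut of slope $s'$. It satisfies the earlier cut, so $\ell_{s'}(y)-\ell_s(y)>\sigma^2$. Since $s'$ was marked, it maximizes $\ell_{(\cdot)}(y)$ on $U_j$, and the gradient of this function vanishes at $s'$. Taylor's formula and~\eqref{eq:Lambda} yield
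\begin{equation}\label{eq:finesep}
|s-s'|\ge\sigma/\Lambda .
\end{equation}

\step{Step 3: Paths that avoid all slopes used.}
Let $b:=2\Lambda\sigma$. In each live cube take $\gtrsim L^{d-1}$ parallel segments of length $r/2$, at distance at least $3b$ from each other and at least $r/4$ from the boundary of the cube. Delete those within distance $\sigma$ of a coarse slope. Each coarse slope deletes at most one segment, and $L^{d-1}\ge L_0K$. For large $L_0$, therefore, $\gtrsim L^{d-1}r^{-d}$ segments remain in total.

Consider the balls of radius $\sigma/(3\Lambda)$ about the fine slopes interior to the cubes. They are disjoint by~\eqref{eq:finesep}. Shorten each segment so that its ends are not inside a ball, and replace each chord through a ball by an arc on its boundary. This is possible because $d\ge2$.

Call a slope $s$ \emph{generic} if $\ell_s$ takes distinct values on the vertices of $Q$. The other slopes lie in finitely many hyperplanes. Approximate each curve by a polygonal path whose ends and corners avoid these hyperplanes. We obtain paths such that:
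\begin{itemize}
\item each stays within $\sigma/2$ of its segment, so different paths are at least $2b$ apart;
\item each has its ends at least $r/4$ apart and contains only finitely many non-generic slopes;
\item each stays at distance at least $\sigma/(4\Lambda)$ from every coarse or fine slope.
\end{itemize}
Let $s$ lie on a path. By~\eqref{eq:ell}, the point $(s,|s|^2-\sigma^2/(16\Lambda^2))$ satisfies all cuts made so far. It lies in $P_0$ because $\sigma$ is small, so it belongs to $Q$. Together with~\eqref{eq:end} and Lemma~\ref{lem:local}, this gives
\begin{equation}\label{eq:cap}
\mu(s)\ge\frac{\sigma^2}{16\Lambda^3}=4h,\qquad
\capp(s):=\{y\in Q:\ell_s(y)\ge0\}\subseteq\{y:|\xi(y)-s|<b\}.
\end{equation}
In particular, path slopes at distance at least $2b$ have disjoint caps.

\step{Step 4: Chains of cuts.}
For a generic slope $s$ on a path and a \emph{depth} $\lambda\in(h,2h)$, put
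\[
f_{s,\lambda}:=\ell_s-\mu(s)+\lambda .
\]
This function attains its maximum $\lambda$ on $Q$ at a single vertex $v(s)$, its \emph{apex}. By~\eqref{eq:cap}, $\{f_{s,\lambda}\le0\}=\{\ell_s\le\beta\}$ with $\beta>2h$. Thus $f_{s,\lambda}<0$ on $Q\setminus\capp(s)$.

Group the paths in pairs, ignoring a possible leftover. On the first path of a pair we choose slopes $\bar s_0,\bar s_1,\dots$, with apexes $a_i:=v(\bar s_i)$. Let $\bar s_0$ be one end of the path. For $i\ge1$, consider the continuous function
\[
F_i(s):=\mu(s)-\max_{j<i}\ell_s(a_j),
\]
which vanishes at $\bar s_0$. Choose $\bar\lambda_i\in(h+(2i-1)g,\ h+2ig)$ different from all depths chosen on other paths, and from the values of $F_i$ at the non-generic slopes of this path. If $F_i<\bar\lambda_i$ on the whole path, stop. Otherwise choose $\bar s_i$ on the path with $F_i(\bar s_i)=\bar\lambda_i$. This slope is generic.

For $j<i$ we have $\ell_{\bar s_i}(a_i)-\ell_{\bar s_i}(a_j)>h$, so the $a_i$ are distinct. By Lemma~\ref{lem:sep}(i), the points $\bar s_i+\xi(a_i)$ are $(\sqrt h/\Lambda)$-separated. By~\eqref{eq:N}, the process stops at an index $i<N$. All depths therefore lie in $(h,2h)$, and two depths on one path differ by more than $g$.

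By construction and genericity, $f_{\bar s_i,\bar\lambda_i}$ vanishes at exactly one $a_j$ with $j<i$ and is negative at the others. Call this $j$ the \emph{successor} of $i$. Then $a_j\in\capp(\bar s_i)\cap\capp(\bar s_j)$, so $|\bar s_i-\bar s_j|<2b$. When the process stops, $F_i<2h$ at the other end of the path. The cap of that end then contains some $a_j$, and $\bar s_j$ is within $2b$ of that end. Follow successors from this $j$ down to $0$. We visit at least $r/(8b)-1\gtrsim L$ positive indices $i$.

The inequalities $f_{\bar s_i,\bar\lambda_i}\le0$ for these indices, in the order visited, are the \emph{links} of a \emph{chain}. We forget the other indices. The \emph{target} of a link is the vertex $a_j$ given by its successor $j$. It is the apex of the next link, if there is one. Depths decrease along the chain.

Give the $i$th link of a chain the \emph{multiplicity} $m:=\min\{i,K\}$. To complete its batch, attach to it $K-m$ \emph{fillers}. These are inequalities $f_{s,\lambda}\le0$ with the depth of the link and with generic slopes on the second path of the pair. Fewer than $K^2$ fillers are needed per chain. For large $L_0$, all their slopes can be taken at least $2b$ apart. Two of our inequalities then have disjoint caps unless they are links of the same chain.

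Number the links of all chains as $\alpha=1,\dots,T$ in order of decreasing depth. We have
\begin{equation}\label{eq:T}
T\gtrsim L\cdot L^{d-1}r^{-d}=\sigma^{-d}\gtrsim h^{-d/2}.
\end{equation}
\emph{Group} $\alpha$ consists of link $\alpha$ and its fillers, and $\lambda_\alpha$ now denotes their depth. Let $Q_\alpha$ be the part of $Q$ satisfying the inequalities of groups $1,\dots,\alpha-1$, and let $A^*:=Q_{T+1}$. We claim:
\begin{enumerate}[label=(\alph*)]
\item The target of link $\alpha$ strictly satisfies all inequalities of groups $1,\dots,\alpha$ other than link $\alpha$ itself.
\item The maximum of $\dist(\cdot,A^*)$ on $Q_\alpha$ is $\lambda_\alpha$, and it is attained exactly at the apexes of group $\alpha$. For each inequality $f_{s,\lambda_\alpha}\le0$ of that group, the point $v(s)-\lambda_\alpha u(s)$ lies in $\inte Q$ and strictly satisfies all other links and fillers.
\end{enumerate}
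In (a), only earlier links of the same chain need checking. Each is negative at all later apexes and targets of that chain except its own target, which proves (a).

For (b), let $y\in Q_\alpha\setminus A^*$, and let $f_{s,\lambda}\le0$ be the inequality of largest depth that $y$ violates. Then $\lambda\le\lambda_\alpha$. Put $t:=\max\{f_{s,\lambda}(y),\lambda-g/2\}$. Any other violated inequality $f'\le0$ belongs to the same chain and has depth less than $\lambda-g$. Hence
\[
f'(y-tu(s))<\lambda-g-(\lambda-g/2)(1-\kappa)\le0
\]
by~\eqref{eq:small}. With (M), this shows that $y-tu(s)$ lies in $A^*\cap\inte Q$ and strictly satisfies every link and filler except possibly $f_{s,\lambda}\le0$. So $\dist(y,A^*)\le t\le\lambda_\alpha$, and equality forces $y$ to be an apex of group $\alpha$. Conversely, such an apex lies in $Q_\alpha$, and the deepest inequality it violates is its own, which it violates by $\lambda_\alpha$. This proves (b).

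\step{Step 5: Clusters that reproduce.}
All objects defined so far are now fixed. For all large integers $\nu$ we construct polyhedra $Q=Q_1^\nu\supseteq\dots\supseteq Q_{T+1}^\nu$, where $Q^\nu_{\alpha+1}$ arises from $Q^\nu_\alpha$ by adding $K$ inequalities. As $\nu\to\infty$, $m$ of them will converge to link $\alpha$, where $m$ is its multiplicity, and the others to its fillers. We maintain the following property.
\begin{itemize}
\item[$(*)$] If link $\alpha$ has multiplicity $m$, then $Q^\nu_\alpha$ has $m$ distinct vertices that converge to its apex as $\nu\to\infty$.
\end{itemize}
For the first link of a chain, $(*)$ holds because its apex is a vertex of $Q$ that strictly satisfies all earlier groups.

Fix $\alpha$ and assume $(*)$. Let the link be $f=f_{s,\lambda}\le0$, with apex $v$ and target $v^+$, and put $\hat v:=v-\lambda u(s)$. Then $f(\hat v)=f(v^+)=0$. The point $\hat v$ is interior to $Q$, while $v^+$ is a vertex.

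Choose $s^\nu\to s$ such that $f^\nu:=\ell_{s^\nu}-\ell_{s^\nu}(v^+)$ takes distinct values on the vertices of $Q^\nu_\alpha$. Then $f^\nu\to f$. Let $y_1,\dots,y_m$ be the vertices with the $m$ largest values, and let $\lambda^\nu$ be the least of these values. By $(*)$, and since $v$ is the only maximizer of $f$ on $Q$, we have $y_i\to v$ and $\lambda^\nu\to\lambda$. The points
\[
\hat y_i:=y_i-f^\nu(y_i)\,u(s^\nu)
\]
converge to $\hat v$. They are distinct, because by (M) two vertices cannot differ by a multiple of $u(s^\nu)$.

As $q\ge3$, there is an affine function $\phi$ that vanishes at $\hat v$ and $v^+$ and whose gradient is linearly independent of $w(s)$. For large $\nu$, the vectors $\hat y_i-\hat y_j$ with $i\ne j$, and all the vectors $\hat y_i+\hat y_j-2v^+$, are nonzero. So we can choose affine functions $\phi^\nu\to\phi$ with $\phi^\nu(v^+)=0$ such that the numbers $t_i:=\phi^\nu(\hat y_i)$ are distinct and $t_i+t_j\ne0$ for all $i,j$. Relabel so that $t_1<\dots<t_m$. All $t_i$ tend to $0$. For $\tau>0$ define
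\begin{equation}\label{eq:split}
\psi_i:=f^\nu+\tau(2t_i\phi^\nu-t_i^2)=f^\nu+\tau(\phi^\nu)^2-\tau(\phi^\nu-t_i)^2,\qquad
W:=\bigcap_{i=1}^m\{\psi_i\le0\}.
\end{equation}
At any point $y$, the largest $\psi_i(y)$ is the one whose $t_i$ is nearest to $\phi^\nu(y)$. Also $\psi_i(v^+)=-\tau t_i^2<0$. Since $v^+$ does not maximize $f$ on $Q$, we can fix an edge $E$ of $Q$ at $v^+$ along which $f$ increases. For large $\nu$, so does $f^\nu$.

With $\nu$ fixed, choose $\tau\in(0,1/\nu)$ so small that:
\begin{enumerate}[label=(\alph*),start=3]
\item the point of $\{\psi_i\le0\}$ nearest to $y_i$ satisfies $\psi_j<0$ for all $j\ne i$;
\item every vertex $y\notin\{y_1,\dots,y_m\}$ of $Q^\nu_\alpha$ has $\dist(y,W)<\min\{\lambda^\nu,\ \min_i\dist(y_i,W)\}$;
\item the edge $E$ leaves $W$ at a point $y^*$ with $|y^*-v^+|<1/\nu$ and $|\phi^\nu(y^*)|<\frac12\min_{i,j}|t_i+t_j|$.
\end{enumerate}
This is possible. Indeed, as $\tau\to0$, the point in (c) tends to $\hat y_i$, where $\phi^\nu=t_i$. Moreover $\dist(y,W)$ tends to $\max\{f^\nu(y),0\}$ for each $y$, and $y^*$ tends to $v^+$. Let $Q^\nu_{\alpha+1}$ be the intersection of $Q^\nu_\alpha$ with $W$ and with the fillers of group $\alpha$, their depth changed to $\lambda^\nu$.

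We claim that $Q\cap W$ has $m+1$ distinct vertices converging to $v^+$. Two are $v^+$ and $y^*$. For $1\le i<m$, consider
\[
R_i:=\{\psi_i=\psi_{i+1}=0\}=\bigl\{\phi^\nu=\tfrac12(t_i+t_{i+1}),\ f^\nu=-\tau t_it_{i+1}\bigr\}.
\]
By~\eqref{eq:split}, $R_i\subseteq W$, so $R_i\cap Q$ is a face of $Q\cap W$. Since the gradients of $\phi$ and $f$ are independent, $R_i$ converges to the flat $\{\phi=f=0\}$. That flat contains the segment $[\hat v,v^+)\subset\inte Q$. Hence $R_i\cap Q$ contains points converging to $v^+$. Write $v^+=v(s^+)$, and take a vertex of $R_i\cap Q$ that maximizes $\ell_{s^+}$. Its value tends to $\mu(s^+)$, so it converges to $v^+$. These $m-1$ vertices have distinct values of $\phi^\nu$, which by (e) also differ from those of $v^+$ and $y^*$. The claim follows.

Suppose that the chain has a next link $\alpha'$. Its apex is $v^+$, and its multiplicity is at most $m+1$. The groups strictly between $\alpha$ and $\alpha'$ come from other chains. Together with (a), this shows that $Q^\nu_{\alpha'}$ agrees with $Q\cap W$ in a fixed neighborhood of $v^+$ for large $\nu$. Thus $(*)$ holds for $\alpha'$, and the induction is complete.

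\step{Step 6: The run on the final instance.}
Let $A^\nu:=Q^\nu_{T+1}$. For large $\nu$, each halfspace added in Step~5 has the form $\{\ell_s\le\beta\}$, with $s$ in a live cube and $\beta>h$. So $A^\nu$ is an admissible polyhedron, and $B\subseteq A^\nu\subseteq Q$ by~\eqref{eq:end}. By Lemma~\ref{lem:enlarge}, the run on $A^\nu$ passes through $P_{k_0}$ and reaches $Q=Q_1^\nu$. We show that for large $\nu$ it goes from $Q^\nu_\alpha$ to $Q^\nu_{\alpha+1}$ in one iteration, for each $\alpha$.

Call $y_1,\dots,y_m$ and the apexes of the $K-m$ fillers of group $\alpha$ \emph{intended}. In a fixed neighborhood of such a filler apex, $Q^\nu_\alpha$ agrees with $Q$, and that apex is its only vertex. By (b), (c) and (R), for large $\nu$ the cut at $y_i$ is $\{\psi_i\le0\}$, and $\dist(y_i,A^\nu)=\dist(y_i,W)$. Likewise, the cut at a filler apex is that filler with depth $\lambda^\nu$, and its distance is $\lambda^\nu$. All these distances tend to $\lambda_\alpha>h\ge\varepsilon$, so the $K$ intended vertices are eligible.

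Suppose that, for infinitely many $\nu$, some other vertex $y^\nu$ of $Q^\nu_\alpha$ is at least as far from $A^\nu$ as an intended vertex. Since $y^\nu\in Y$, a subsequence converges to some $\bar y\in Q_\alpha$. Each interior point of $A^*$ lies in $A^\nu$ for large $\nu$, so $\dist(\bar y,A^*)\ge\lambda_\alpha$. By (b), $\bar y$ is an apex of group $\alpha$. No other vertices approach a filler apex, so $\bar y=v$.

Every limit of the points of $W$ nearest to $y^\nu$ lies in $\{f\le0\}$ within distance $\lambda_\alpha$ of $v$. These points therefore converge to $\hat v$. By (b), they lie in $A^\nu$ for large $\nu$. Hence $\dist(y^\nu,A^\nu)=\dist(y^\nu,W)$, which contradicts (d).

So exactly the intended vertices are selected. Fix one $\nu$ that is large enough for all $\alpha$, and set $A:=A^\nu$. The run reaches $Q^\nu_T$ at an index $k\ge k_0+T-1$, and its error there exceeds $h$. By~\eqref{eq:T}, this proves the proposition.
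\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:main} with $S_0=S$ and $A_0=P_0\cap\bigcap_{s\in S}\{\ell_s\le0\}$. The choice $h=\varepsilon$ gives the lower bound in (i). The upper bound, for this $K$ and also for $K=1$, is Lemma~\ref{lem:sep}(iii). For (ii), take $h=(c/k)^{2/d}$, which is at most $cK^{-4q-8}$ if $c_2$ is large. The error exceeds $h$ at some index that is at least $k$, and errors are non-increasing.
\end{proof}

\begin{remark}[The wasted cuts are not redundant]\label{rem:facets}
By (b) and (c), the support point of each of the last $KT$ cuts strictly satisfies all other inequalities defining $A$. Each of these cuts therefore defines its own facet. With $h=\varepsilon$, the batch algorithm returns a polyhedron with $\gtrsim K\varepsilon^{(1-q)/2}$ facets. On the same problem, the single-cut algorithm returns one with $O(\varepsilon^{(1-q)/2})$ facets. So the output grows by a factor of order at least $K$, while the iteration count falls by at most a constant factor.
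\end{remark}

\section{Problem-dependent constants}\label{sec:single}

Theorem~\ref{thm:main} excludes~\eqref{eq:conj} with a constant that depends only on the norm, the dimension, the inradius and the circumradius, as the constant in~\cite{Batch} does. We now let the constant depend on the problem in an arbitrary way. Write $P_k^K$ for the run with batch size $K$ and $\varepsilon=0$.

\begin{theorem}[Failure on a single problem]\label{thm:single}
Let $q\ge3$, let $G:\N\to(0,\infty)$ be unbounded, and let $\bar k:\N\to\N$ be arbitrary. Under Assumption~\ref{ass}, there is an admissible set $A$ with
\[
\sup_{K\ge1}\ \sup_{k\ge\bar k(K)}\ G(K)\,k^{2/(q-1)}\,\delta_H(P^K_k,A)=\infty .
\]
\end{theorem}

The choice $G(K)=K^{2/(q-1)}$ corresponds to~\eqref{eq:conj}, but even a gain of order $\log\log K$ is excluded. The proof is a gliding-hump argument that hides each new instance in a corner of the previous one. The next lemma keeps the stages from interfering.

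\begin{lemma}[Rounding a corner]\label{lem:corner}
Let $B\subsetneq Q$ be admissible, with $Q$ a polyhedron. There is an admissible set $A_0$ with $B\subseteq A_0\subseteq Q$ such that:
\begin{enumerate}
\item $A_0$ contains a positive homothetic copy $\Pi'\subset\inte P_0$ of $\Pi$, and $\max_{A_0}\ell_s=\max_{\Pi'}\ell_s$ for all $s$ in some cube $S_0\subseteq S$;
\item for every $K$, the run on $A_0$ satisfies $P_k^K\subseteq Q$ for some $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For some $s$ we have $\max_Q\ell_s>\max_B\ell_s$, and both sides are continuous in $s$. So there are a closed cube $S_1\subseteq S$ and a vertex $v$ of $Q$ such that, for all $s\in S_1$, $v$ is the only maximizer of $\ell_s$ on $Q$ and $\ell_s(v)>\max_B\ell_s$. Mark a point in the relative interior of each facet of $Q$. For $y_0\in\inte Q$ let
\[
V:=\{y:\ell_s(y)\le\ell_s(y_0)\text{ for all }s\in S_1\}.
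\]
This is a polyhedral cone with vertex $y_0$, since the corners of $S_1$ suffice to define it. Fix $y_0$ so close to $v$ that $B$ and the marked points satisfy these inequalities with uniformly positive slack.

Let $S_0\subset\inte S_1$ be a closed cube. Then $w(S_0)$ is a compact subset of the interior of the normal cone of $V$ at $y_0$. So there is $c'>0$ with $\ell_s(y)\le\ell_s(y_0)-c'|y-y_0|$ for $y\in V$ and $s\in S_0$. Take a positive homothetic copy $\Pi'\subset V$ of $\Pi$, and put
\[
D:=\{y:\ell_s(y)\le\textstyle\max_{\Pi'}\ell_s\text{ for all }s\in S_0\}.
\]
Shrink $\Pi'$ towards $y_0$. Eventually $\inte D$ contains $B$ and the marked points, and both $\Pi'$ and $V\setminus\inte D$ lie in $\inte Q$. Then $A_0:=Q\cap V\cap D$ contains $B$, is admissible, and satisfies (i).

Consider a run on $A_0$. A cut with support point $y\in\inte D$ supports the polyhedron $Q\cap V$. Its boundary contains the face of $Q\cap V$ that has $y$ in its relative interior. By Lemma~\ref{lem:sep}(ii), no support point of a later iteration lies on that face. So there are only finitely many such cuts, and all are made before some index $k$. Every other cut has its support point in $\inte Q$ and therefore contains $V\cap D$.

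By Lemma~\ref{lem:sep}(iii), the polyhedra of the run intersect in $A_0$. It follows that $P^K_k\cap V\cap D=A_0$. Hence $P^K_k$ agrees with $Q$ near each marked point. By convexity it satisfies every facet inequality of $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
We construct admissible sets $B_j$ and admissible polyhedra $Q_j$ with $B_j\subseteq B_{j+1}\subsetneq Q_{j+1}\subseteq Q_j$. Let $B_1$ be the smallest admissible set and let $Q_1:=P_0$.

Given $B_j\subsetneq Q_j$, take $A_0$ from Lemma~\ref{lem:corner}. The algorithm commutes with positive homotheties if the tie-breaking rule is carried along. We may therefore map $\Pi'$ to $\Pi$, apply Proposition~\ref{prop:main} with the images of $P_0$ and $A_0$, and map back. The resulting polyhedra are admissible, since their halfspaces keep their normals and contain $A_0\supseteq\Pi$.

For any fixed $K$, the errors of the run on $A_0$ are all positive, because $A_0$ is not a polyhedron by Lemma~\ref{lem:corner}(i). The index $k_0$ in Proposition~\ref{prop:main} thus tends to infinity as $h\to0$. By Lemma~\ref{lem:corner}(ii), $P^K_{k_0}\subseteq Q_j$ for small $h$. We obtain a constant $\eta_j>0$, independent of $K$, with the following property. For every $K$ there are arbitrarily large $k$ and admissible polyhedra $A'\supseteq B_j$ whose runs satisfy
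\[
P^K_{k+1}\subseteq Q_j,\qquad \delta_H(P^K_{k+1},A')\ge\eta_j\,k^{-2/d}.
\]
Choose $K$ with $\eta_jG(K)\ge j$, and then such a $k\ge\bar k(K)$. Set $B_{j+1}:=A'$ and $Q_{j+1}:=P^K_{k+1}$.

The set $A:=\bigcap_jQ_j$ is admissible and lies between $B_{j+1}$ and $Q_{j+1}$ for every $j$. Take $K$, $k$ and $A'$ from stage $j$. By Lemma~\ref{lem:enlarge}, the runs on $A$ and $A'$ have the same $P^K_k$, and $\delta_H(P^K_k,A)=\delta_H(P^K_k,A')\ge\eta_jk^{-2/d}$. The supremum is therefore at least $j$, for every $j$.
\end{proof}

\section{Two objectives}\label{sec:plane}

In the plane a cut removes only its own vertex, so the cuts of a batch cannot duplicate each other's work. We return to a general problem~\eqref{P} with compact slice $A$. We assume that every edge of the initial polygon $P_0$ meets $A$, as it does for the initialization of~\cite{Ararat2024}.

\begin{proposition}[Linear speedup in the plane]\label{prop:plane}
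Let $q=2$ and $p=2$, let $\Delta$ be the diameter of $P_0$, and let $0<\varepsilon\le\Delta$. For every $K\ge1$,
\[
\frac{k_1(A,\varepsilon)}{K}\le k_K(A,\varepsilon)\le\frac{k_1(A,\varepsilon)}{K}+\log_2\frac{\pi\Delta}{\varepsilon}.
\]
\end{proposition}

\begin{proof}
Let $v\notin A$ be a vertex, and let $a_1,a_2\in A$ lie on its two edges. The cut at $v$ contains $a_1$ and $a_2$, and hence both neighbors of $v$. So it removes no other vertex. It replaces $v$ by two \emph{children} $v_i\in[a_i,v)$, and the new edge $[v_1,v_2]$ contains $y^v$. The children do not depend on which other vertices have been cut. The eligible vertices thus form a forest that is independent of $K$ and has $k_1(A,\varepsilon)$ nodes. This gives the first inequality.

An iteration either removes $K$ nodes or removes all roots of the remaining forest. In the second case it reduces the number of levels by one. It remains to bound the number of levels.

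Let $\theta$ be the exterior angle at $v$, and put $\lambda:=\dist(v,A)$ and $\Phi(v):=|v-a_1|\,|v-a_2|\,\theta^2$. The triangle $vv_1v_2$ has altitude $[v,y^v]$. Its angles $\theta_i$ at $v_i$ satisfy $\theta_i\le\pi/2$ and $\theta_1+\theta_2=\theta$. Hence $\lambda\le|v-a_i|\,\theta_i$ for $i=1,2$, and $\lambda^2\le\Phi(v)/4$. If $v_1\notin A$, its exterior angle is $\theta_1$, and we use $a_1$ and $y^v$ to define $\Phi(v_1)$. Since $|v_1-y^v|\,\theta_1=\lambda\theta_1\cot\theta_1\le\lambda$,
\[
\Phi(v_1)\le|v-a_1|\,\theta_1\,\lambda\le|v-a_1|\,|v-a_2|\,\theta_1\theta_2\le\Phi(v)/4 .
\]
The same holds for $v_2$. At the roots, which form level $1$, we have $\Phi\le\pi^2\Delta^2$. A node at level $j$ therefore satisfies $\varepsilon<\lambda\le2^{-j}\pi\Delta$.
\end{proof}

For $q=p=2$, the single-cut error is $O(k^{-2})$ by~\cite[Theorem~7.2]{Ararat2024}. Proposition~\ref{prop:plane} then gives $k_K(A,\varepsilon)=O(\varepsilon^{-1/2}/K+\log(1/\varepsilon))$ as $\varepsilon\to0$, uniformly in $K$. Apart from the logarithm, this is the iteration count predicted by~\eqref{eq:conj}.

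\section{Conclusion}\label{sec:conclusion}

For $q\ge3$ and tolerances below a fixed negative power of $K$, the rate proved in~\cite{Batch} is worst-case optimal for batch cutting both in its exponent and in its lack of dependence on $K$. This holds in each $\ell_p$ norm with $1<p<\infty$, already for linear problems ordered by $\R^q_+$. A uniform guarantee that improves with $K$ in this range must therefore change the algorithm or restrict the problems. For two objectives in the Euclidean norm, neither is needed.

The following questions are not settled here.
\begin{enumerate}[label=(\arabic*)]
\item Is there a problem for which $\limsup_{k\to\infty}k^{2/(q-1)}\delta_H(P^K_k,A)$ is bounded below by a positive constant independent of $K$? Theorem~\ref{thm:single} increases $K$ and $k$ together, so it does not decide~\eqref{eq:conj} when the starting index may depend on both $K$ and $A$.
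\item How fast must $K$ grow with $1/\varepsilon$ before the worst-case iteration count improves? We have not optimized the exponent $4q+8$.
\item Our clusters rely on exact incidences and very small perturbations, so they do not conflict with the savings observed in~\cite{Batch}. Does a small random perturbation of the problem restore a speedup of order $K$?
\end{enumerate}

\end{document}
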